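# Procrastination in self-reflective model predictive control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-reflective model predictive control (MPC) weights the variances of its state estimates with matrices that are propagated backward along its own plan. This paper asks whether the controller carries out that plan. We construct a switched linear plant with two states for which nominal MPC with a Kalman filter is optimal, while self-reflective MPC postpones its measurements. For a diagonal initial variance that is not too small, the second moment of the state grows exponentially for every tuning weight $\alpha>0$, every horizon $N\ge3$, and every noise level. For each fixed choice of these parameters, divergence also occurs on a smooth, unconstrained plant, if the optimization ranges over plans with positive definite control Hessians. We then add one term, $\beta\,\mathrm{Tr}(P_0\Sigma_0)$, to the objective and determine exactly when it restores stability. The plants considered are linear-quadratic-Gaussian with finitely many modes and positive definite weights and noise variances. They are uniformly stabilizable, and detectable along some periodic mode sequence. The controller stabilizes every such plant in mean square for all sufficiently long horizons if and only if $0<\beta\le\alpha$.

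## 1. Introduction

If the input of a system affects the quality of its state estimates, optimal output feedback is a dual control problem [6], which can rarely be solved exactly. A common substitute is to predict the variances $\Sigma_k$ of future estimates and penalize them in the MPC objective. Hovd and Bitmead [10] use fixed weights for this purpose. The self-reflective MPC of Houska, Telen, Logist, and Van Impe [9] computes the weights $\Phi_k$ by a backward Riccati recursion along the planned trajectory, so that the penalty approximates the controller's own expected loss. Its stability is stated as an open problem in [9]. Feng and Houska [7] provide a real-time algorithm and point out that the objective is not separable in time. A recent belief-space MPC scheme for input-dependent sensors is evaluated numerically in [4].

Notice that the backward recursion makes today's loss depend on tomorrow's inputs. The controller can therefore lower its objective by announcing a future action. One sample later, today's loss has left the objective, and so has the reason for that action. This raises a question that seems not to have been asked: *does a self-reflective controller keep the promises on which its self-assessment rests, and what happens if it does not?*

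In economics, the failure of a planner to follow its own plan is called time inconsistency [11, 15], and its link to procrastination is well known [14]. In control, the closest work concerns measurement scheduling [13, 17], where only the forward Riccati recursion depends on the plan, and switched linear-quadratic regulation [16], where only the backward recursion does. Here, both recursions depend on the plan.

### 1.1. Contribution

Section 2 introduces switched linear-quadratic-Gaussian plants, for which the extended Kalman filter (EKF) is exact. Section 3 presents a plant of this type for which nominal MPC is optimal. Theorem 4.1 shows that self-reflective MPC destabilizes it for all $\alpha>0$, $N\ge3$, and all noise levels, if the initial variance satisfies (3.2). Corollary 4.2 transfers the divergence to the smooth setting of [9]. There, the plant depends on these parameters, and plans are required to have positive definite control Hessians.

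The main result is Theorem 6.3. It shows that, under Assumptions 1–3 and for long horizons, the additional term $\beta\,\mathrm{Tr}(P_0\Sigma_0)$ guarantees mean-square stability exactly when $0<\beta\le\alpha$. The term itself is classical: it is part of the "caution" cost of Bar-Shalom and Tse [3]. The contribution is the exact range of weights. For $1\le\beta\le\alpha$, the proof adapts the long-horizon argument of deterministic MPC [8]. For $\beta<1$, the resulting decrease inequality contains a positive term caused by new measurements. Section 5 proves an information bound for switched Kalman filters that controls this term.

### 1.2. Notation

The index $t$ denotes real time and $k$ the position within a plan. Hats distinguish the applied modes $\hat\sigma_t$ and filter variances $\hat\Sigma_t$ from planned ones. We write $\eta^{[k]}=(\eta_0,\dots,\eta_k)$, with $\eta^{[-1]}$ empty, and $a_+=\max\{a,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Conditional mutual information is denoted by $I(\cdot\,;\cdot\mid\cdot)$. We use its chain rule, the data processing inequality, and its formula for Gaussian vectors [5].

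## 2. Preliminaries

This paper concerns systems of the form
$$
x_{t+1}=A(\hat\sigma_t)x_t+B(\hat\sigma_t)u_t+w_t,\qquad \eta_t=C(\hat\sigma_t)x_t+v_t
$$
with $x_t\in\mathbb R^n$. The input $u_t$ and the mode $\hat\sigma_t\in\mathcal S$ are chosen as functions of $\eta^{[t-1]}$. The stage and terminal costs are
$$
l(x,u,\sigma)=\begin{bmatrix}x\\u\end{bmatrix}^{\mathsf T}\begin{bmatrix}Q(\sigma)&S(\sigma)^{\mathsf T}\\S(\sigma)&R(\sigma)\end{bmatrix}\begin{bmatrix}x\\u\end{bmatrix}+g(\sigma),\qquad m(x)=x^{\mathsf T}P_{\mathrm f}x .
$$

**Assumption 1.** The set $\mathcal S$ is finite. The block matrix in $l$ is bounded below by $qI$ with $q>0$, and $g\ge0$, $P_{\mathrm f}\succeq0$. The variables $x_0\sim\mathcal N(y_0,\hat\Sigma_0)$, $w_t\sim\mathcal N(0,W)$, and $v_t\sim\mathcal N(0,V)$ are independent, with $W,V\succ0$.

A *plan* is a sequence $\sigma=(\sigma_0,\dots,\sigma_{N-1})$ of modes. We abbreviate $A_k=A(\sigma_k)$, and similarly for the other matrices. The backward recursion of a plan starts with $P_N=P_{\mathrm f}$ and is given by
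$$
\begin{aligned}
G_k^{uu}&=R_k+B_k^{\mathsf T}P_{k+1}B_k, & K_k&=(G_k^{uu})^{-1}(S_k+B_k^{\mathsf T}P_{k+1}A_k),\\
\Phi_k&=K_k^{\mathsf T}G_k^{uu}K_k, & P_k&=Q_k+A_k^{\mathsf T}P_{k+1}A_k-\Phi_k .
\end{aligned}
$$
Its forward recursion is
$$
D_k=A_k\Sigma_kC_k^{\mathsf T}(C_k\Sigma_kC_k^{\mathsf T}+V)^{-1}C_k\Sigma_kA_k^{\mathsf T},\qquad \Sigma_{k+1}=A_k\Sigma_kA_k^{\mathsf T}-D_k+W .
$$
Substituting one recursion into the other yields
$$
\mathrm{Tr}(P_{k+1}\Sigma_{k+1})=\mathrm{Tr}\big((P_k+\Phi_k-Q_k)\Sigma_k\big)+\mathrm{Tr}\big(P_{k+1}(W-D_k)\big).\tag{2.1}
$$

The Kalman filter remains exact when the modes depend on past measurements [12, Ch. 13]. Precisely, given $\eta^{[t-1]}$, we have
$$
x_t\sim\mathcal N(y_t,\hat\Sigma_t),\qquad y_{t+1}\sim\mathcal N\big(A(\hat\sigma_t)y_t+B(\hat\sigma_t)u_t,\ \hat D_t\big),\tag{2.2}
$$
where $y_t$ is the state estimate, and $\hat\Sigma_t,\hat D_t$ follow the forward recursion along the applied modes.

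**Assumption 2.** There is a $\bar p>q$ such that $P_k\preceq\bar pI$ for all plans of all lengths.

**Assumption 3.** There are a periodic mode sequence $\sigma^*$ and periodic gains $L_k$ such that $e_{k+1}=(A(\sigma_k^*)-L_kC(\sigma_k^*))e_k$ is exponentially stable.

Assumption 2 expresses uniform stabilizability. It holds, for example, if every $B(\sigma)$ has full row rank, or if $(A,B)$ is stabilizable and independent of the mode. It prevents a controller from erasing the predicted loss of an unstable plant by switching its actuators off.

For $\alpha,\beta\ge0$, we study the problem
$$
J_N(y,\Sigma_0)=\min_{\sigma}\ \Big\{y^{\mathsf T}P_0y+\sum_{k=0}^{N-1}g(\sigma_k)+\alpha\sum_{k=0}^{N-1}\mathrm{Tr}(\Phi_k\Sigma_k)+\beta\,\mathrm{Tr}(P_0\Sigma_0)\Big\}\tag{2.3}
$$
and the following control loop.

1. Solve (2.3) for $(y,\Sigma_0)=(y_t,\hat\Sigma_t)$, breaking ties by any measurable rule.
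2. Apply $\hat\sigma_t=\sigma_0$ and $u_t=-K_0y_t$.
3. Update the Kalman filter with $\eta_t$ and return to Step 1.

The first two terms of (2.3) are the nominal cost, minimized over the continuous inputs. Thus $\alpha=\beta=0$ is nominal MPC. The choice $\alpha>0$, $\beta=0$ is self-reflective MPC, with derivatives taken with respect to the continuous input. Our $P_k$ and $\Phi_k$ are half the matrices of [9], which absorbs the factor $\frac12$ used there. For a fixed plan, $\sum_k\mathrm{Tr}(\Phi_k\Sigma_k)$ is exactly the expected loss caused by not knowing the state [1].

## 3. Motivating Example

Let $x=(z,\zeta)$, $\mathcal S=\{0,1,2,3\}$, and
$$
\begin{aligned}
z_{t+1}&=2z_t+u_t+w_{1,t},\qquad \zeta_{t+1}=\chi(\hat\sigma_t)z_t+w_{2,t},\qquad \eta_t=\zeta_t+v_t,\\
l&=\big(1-\tfrac12\chi(\sigma)^2\big)z^2+\tfrac12\zeta^2+(u+\kappa(\sigma)z)^2,\qquad m=z^2+\tfrac12\zeta^2,
\end{aligned}\tag{3.1}
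$$
with the following coefficients.

| $\sigma$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\chi(\sigma)$ | 1 | 1 | 1 | 0 |
| $\kappa(\sigma)$ | 2 | −2 | −18 | −722 |

As in the motivating example of [9], an input decides whether the unstable state influences the measured one. Only mode 3 is blind. For an arbitrary noise level $\gamma>0$, we take
$$
W=\gamma^2\,\mathrm{diag}\big(1,\tfrac1{32}\big),\qquad V=\tfrac{\gamma^2}{32},\qquad \hat\Sigma_0\ \text{diagonal with}\ (\hat\Sigma_0)_{11}\ge6\gamma^2 .\tag{3.2}
$$

Completing the square gives $P_k=\mathrm{diag}(p_k,\frac12)$ and $\Phi_k=\mathrm{diag}(\phi_k,0)$, where $p_N=1$ and
$$
p_k=1+\frac{p_{k+1}}{1+p_{k+1}}\big(2-\kappa(\sigma_k)\big)^2,\qquad \phi_k=\frac{(\kappa(\sigma_k)+2p_{k+1})^2}{1+p_{k+1}} .\tag{3.3}
$$
Since $p_k\le1+724^2$ and mode 0 is observable, Assumptions 1–3 hold. Of particular interest is the countdown plan
$$
\sigma^\circ=(3,2,1,0,\dots,0).
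$$
It has $(p_0,p_1,p_2,p_3)=(723^2,361,9,1)$. Hence $\phi_0=\phi_1=\phi_2=0$, while $\phi_k=8$ for $k\ge3$.

**Lemma 3.1.** *Let $N\ge3$. Every plan $\sigma\ne\sigma^\circ$ satisfies $\sum_{k<N}\phi_k\ge8(N-2)$.*

*Proof.* Set $\sigma_N=0$. Since all $p_k\ge1$, (3.3) gives $p_k\ge\pi_{\sigma_k}$ with $(\pi_0,\dots,\pi_3)=(1,9,201,262089)$. Write $i=\sigma_k$, $j=\sigma_{k+1}$, and $p=p_{k+1}$. We claim that
$$
\phi_k\ge8(1+j-i)+8\cdot\mathbf 1\{j\ne(i-1)_+\}.\tag{3.4}
$$

- If $j<i$, the right-hand side is not positive.
- If $i=0$, then $\phi_k=4(1+p)\ge4(1+\pi_j)$. This bound equals $8$ for $j=0$ and is at least $8(j+2)$ otherwise.
- If $1\le i\le j$, then $p\ge9$ and $|\kappa(i)|\le p/4$. Hence $\phi_k\ge\frac{49}{16}\cdot\frac9{10}\,p\ge2\pi_j\ge8(j+1)$.

This proves (3.4). Summing over $k$ gives $8(N-\sigma_0)$, plus 8 for each step at which the indicator is one. A plan other than $\sigma^\circ$ has either $\sigma_0\le2$ or at least one such step. $\diamond$

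Let $s_k=(\Sigma_k)_{11}$ and $\hat s_t=(\hat\Sigma_t)_{11}$, and let $\hat z_t$ denote the first component of $y_t$.

**Lemma 3.2.** *Let (3.2) hold. There is an $\bar s\in[5\gamma^2,6\gamma^2]$ such that, after any history of applied modes, every plan has $s_k\ge\bar s$ for all $k$. Moreover, $\sigma^\circ$ has $\sum_{k\ge3}(s_k-\bar s)\le2\gamma^2$.*

*Proof.* First consider any mode sequence started from $\hat\Sigma_0$. The variances do not depend on $u$, so we set $u=0$. The output $\eta_{k+1}$ measures $\chi(\sigma_k)z_k$ with an independent error of variance $\nu=\gamma^2/16$. With $\tau_k=\mathrm{Var}(z_k\mid\eta^{[k+1]})$, we have
$$
s_{k+2}=16\tau_k+5\gamma^2 .
$$
For $k\ge1$, we also have
$$
\tau_k\ge\Psi(\tau_{k-1}),\qquad \Psi(\tau)=\frac{\nu(4\tau+\gamma^2)}{4\tau+\gamma^2+\nu},
$$
with equality if $\sigma_k\ne3$. The function $\Psi$ is increasing, maps $[0,\infty)$ into $[0,\nu)$, and has slope below $\frac12$. Let $\bar\tau$ be its fixed point and set $\bar s=16\bar\tau+5\gamma^2$.

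By (3.2), $s_1\ge s_0\ge\bar s$ and $\tau_0\ge\nu s_0/(s_0+\nu)\ge\bar\tau$. Induction gives $\tau_k\ge\bar\tau$, and hence $s_k\ge\bar s$, for all $k$. The first statement follows by applying this to the past modes followed by the plan.

Along $\sigma^\circ$, whatever the past, we have $\tau_1\le\nu$. Thus $\tau_k-\bar\tau\le2^{1-k}\nu$ for $k\ge1$, and $\sum_{k\ge3}(s_k-\bar s)\le32\nu=2\gamma^2$. $\diamond$

**Proposition 3.3.** *For (3.1)–(3.2), nominal MPC applies $\hat\sigma_t=0$ and $u_t=-2\hat z_t$, if ties are broken in favor of mode 0. This law keeps the second moments bounded. For every $T$, it minimizes $\mathbb E\{\sum_{t<T}l+m(x_T)\}$ over all output feedback controllers.*

*Proof.* By (3.3), $p_0\ge1$ with equality exactly when $\sigma_0=0$, and then $K_0=(2,0)$. Under this law, $\mathbb E\{z_{t+1}^2\}=4\hat s_t+\gamma^2$ is bounded, and so is $\mathbb E\{\zeta_t^2\}$.

For any controller, substituting the dynamics shows that the expected cost is a constant plus
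$$
\sum_{t<T}\mathbb E\big\{(u_t+\kappa(\hat\sigma_t)z_t)^2+(u_t+2z_t)^2\big\}\ \ge\ 8\sum_{t<T}\mathbb E\{\hat s_t\}.
$$
The inequality uses (2.2) and $|\kappa|\ge2$. Nominal MPC attains equality. It also minimizes every $\hat s_t$, since it is never blind and $\Psi$ is increasing. $\diamond$

## 4. Loss of Stability

**Theorem 4.1.** *Let self-reflective MPC ($\beta=0$) be applied to (3.1)–(3.2) with any $\alpha>0$, $N\ge3$, and $\gamma>0$.*

1. *If $\hat z_0=0$, then $\sigma^\circ$ is the unique optimal plan at all times. The predicted loss $\sum_k\mathrm{Tr}(\Phi_k\Sigma_k)$ never exceeds $48N\gamma^2$, but $2^{-t}z_t$ converges almost surely to a nonzero limit.*
2. *For every initial estimate, there is a $\delta>0$ with $\mathbb E\{z_t^2\}\ge\delta\,2^t$ for all $t$.*

*Proof.* By Lemmas 3.1 and 3.2, the predicted loss of $\sigma^\circ$ is at most $8(N-3)\bar s+16\gamma^2$. That of any other plan is at least $8(N-2)\bar s$. The difference is at least $24\gamma^2$. On the other hand, the nominal cost of $\sigma^\circ$ exceeds that of another plan by at most $723^2\hat z_t^2$. Thus $\sigma^\circ$ is the unique minimizer whenever
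$$
|\hat z_t|\le r:=\sqrt\alpha\,\gamma/150 ,
$$
and in this case $\hat\sigma_t=3$ and $u_t=0$.

Let $c_t=(\hat\Sigma_t)_{12}$. By (2.2), the conditional variance of $\hat z_{t+1}$ is $4c_t^2/((\hat\Sigma_t)_{22}+V)$. Moreover,
$$
c_{t+1}=2\chi(\hat\sigma_t)\,\mathrm{Var}(z_t\mid\eta^{[t]})
$$
vanishes exactly when $\hat\sigma_t=3$. Consequently,
$$
c_t=0,\ \ |\hat z_t|\le r\quad\Longrightarrow\quad c_{t+1}=0,\quad \hat z_{t+1}=2\hat z_t,\quad \hat s_{t+1}=4\hat s_t+\gamma^2 .\tag{4.1}
$$

If $\hat z_0=0$, then (4.1) applies at all times. It follows that $2^{-t}z_t\to z_0+\sum_{k\ge0}2^{-k-1}w_{1,k}$. This limit has a density, which proves the first statement.

For the second statement, we use $\mathbb E\{z_t^2\}\ge\mathbb E\{\hat s_t\}\ge\bar s$. If mode 3 is almost surely applied at all times, then $\hat s_t\ge4^t\gamma^2$ and we are done. Otherwise, $\mathbb P(\hat\sigma_t\ne3)>0$ for some $t$. We claim that the event
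$$
E=\{\hat\sigma_{t'}\ne3,\ \hat\sigma_{t'+1}=3\}
$$
has positive probability for $t'=t$ or $t'=t+1$. If this fails for $t'=t$, then both $\hat\sigma_t$ and $\hat\sigma_{t+1}$ differ from 3 with positive probability. On that event, $\hat z_{t+2}$ is conditionally a nondegenerate Gaussian. It lies in $[-r,r]$ with positive probability, which forces $\hat\sigma_{t+2}=3$ and proves the claim.

On $E$, we have $c_{t'+1}\ne0$ and $c_{t'+2}=0$. Given $\eta^{[t']}$, the variable $\hat z_{t'+2}$ therefore has a positive continuous density. Hence there is a $\delta'>0$ with
$$
\mathbb P\big(c_{t'+2}=0,\ |\hat z_{t'+2}|\le2^{-j}r\big)\ge\delta'2^{-j}\qquad\text{for all } j\ge0 .
$$
On this event, (4.1) applies $j$ times. Thus $\mathbb E\{\hat s_{t'+2+j}\}\ge\delta'2^{-j}4^j\gamma^2$. $\diamond$

Notice that the plan $\sigma^\circ$ is harmless if it is executed: from its fourth step on, it uses the optimal mode and gain. The instability is caused by replanning. The controller always intends to be blind for just one more sample, and under this intention the current weight $\phi_0$ vanishes. Along the modes $(3,3,\dots)$ that it really applies, the same weight exceeds $5\cdot10^5$. A shrinking horizon does not help, since the argument applies as long as three steps remain.

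**Remark 4.1.** The example uses exact cancellations in (3.3). If the controller has a continuous choice, it can produce them itself. Fix $N$, and let it select $\kappa$ from a sufficiently short interval around $\kappa(i)$ in each mode $i\ge1$. After a sufficiently small perturbation of $\kappa(0)$ and the unstable pole, the equations $\phi_2=\phi_1=\phi_0=0$ can still be solved one after the other. The two loss bounds in the above proof are independent of the current variance and continuous in these coefficients. Their strict gap therefore persists, and mode 3 is still applied forever from $\hat z_0=0$. $\diamond$

The formulation in [9] has smooth functions and unconstrained inputs, and it differentiates with respect to all inputs. We let its optimization range over the plans with $G_k^{uu}\succ0$ for all $k$. Elsewhere, $\Phi_k$ may be undefined or indefinite and does not represent a loss.

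**Corollary 4.2.** *Let $\alpha>0$, $N\ge3$, and $\gamma>0$ be given. There is a plant with $C^\infty$ dynamics and costs, two unconstrained inputs, and bounded noise that satisfies Assumptions 1–4 of [9] and has the following property. From $y_0=0$ and (3.2), nominal MPC with the EKF keeps the second moments bounded. Under self-reflective MPC, optimized globally over plans with $G_k^{uu}\succ0$, the state diverges almost surely.*

*Proof.* Regard $\sigma$ in (3.1) as a real input. Extend $\kappa$ and $\chi$ to bounded smooth functions, with $0\le\chi\le1$, that are constant on each interval $U_i=[i-\frac14,i+\frac14]$, $i=0,\dots,3$. Add to $l$ a smooth function $g$ with
$$
g(\sigma)=\alpha\gamma^2\big(\mathbf 1\{i\ne0\}+800N(\sigma-i)^2\big)\ \text{ on }U_i,\qquad g\ge50\alpha N\gamma^2\ \text{ elsewhere}.
$$
Let $x_0$ and the noise have independent, uniformly distributed components with the variances (3.2). The EKF has the same equations as before, since the dynamics are affine in $x$.

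The nominal dynamic programming step, applied to $m$, minimizes
$$
m(x)+(u+\kappa(\sigma)z)^2+(u+2z)^2+g(\sigma).
$$
The unique minimizer is $(u,\sigma)=(-2z,0)$. It is nondegenerate and returns the value $m(x)$. Inputs with $\sigma\notin U_0$ cost at least $\alpha\gamma^2$ more, so $\sigma=0$ remains optimal under small disturbances. Thus the assumptions of [9] hold: smoothness, independent centered noise, bounded support, and regularity of the nominal recursion. Nominal MPC is the law of Proposition 3.3, whose second moments are unchanged.

Now consider the self-reflective problem at $\hat z_t=0$, and omit the constant cost of the initial value of $\zeta$. The plan $\sigma^\circ$ with $u=0$ is admissible and costs at most $3\alpha\gamma^2+48\alpha N\gamma^2<50\alpha N\gamma^2$. Since admissible plans have $\Phi_k\succeq0$, any plan that leaves $\bigcup_iU_i$ is worse.

On the intervals $U_i$, all derivatives of $\kappa$ and $\chi$ vanish. The input $\sigma$ then contributes only a decoupled positive entry to $G_k^{uu}$, so $\Phi_k$ and $\Sigma_k$ are those of Section 3. The extra cost $3\alpha\gamma^2$ of $\sigma^\circ$ is below the gap $24\alpha\gamma^2$. Hence $\sigma^\circ$ with $u=0$ is the unique minimizer, and the proof of the first part of Theorem 4.1 applies. $\diamond$

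The plant in Corollary 4.2 depends on $\gamma$, so the corollary does not conflict with small-noise expansions for a fixed plant. The next result shows that the additional term in (2.3) can also be too large.

**Proposition 4.3.** *Let $\beta>\alpha\ge0$ or $\alpha=\beta=0$. There is a scalar plant satisfying Assumptions 1–3 for which $\mathbb E\{x_t^2\}$ grows exponentially for all $N\ge2$ and $\hat\Sigma_0>0$.*

*Proof.* Take $B=R=1$ and $S=P_{\mathrm f}=0$. Let $(A,C,Q)=(0,1,p)$ in mode 0 and $(A,C,Q)=(a,0,1)$ in mode 1, with $a>1$ and $p>1+a^2$. In mode 0, we have $P_k=p$ and $\Phi_k=0$. In mode 1, we have $P_k\le1+a^2$ and $\Phi_k\le a^2P_{k+1}$.

If $\beta>\alpha$, set $g=0$. Choose $a$ with $\alpha a^2<\beta$, and then $p$ with $\beta(1+a^2)+\alpha a^2p<\beta p$. The plan $(1,0,\dots,0)$ costs at most
$$
(1+a^2)(y^2+\beta\Sigma_0)+\alpha a^2p\,\Sigma_0<p\,(y^2+\beta\Sigma_0).
$$
The right-hand side is a lower bound for all plans that start with mode 0.

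If $\alpha=\beta=0$, set $g(0)=1$ and $g(1)=0$. Then $(1,\dots,1)$ is better than all plans that start with mode 0. In both cases mode 1 is always applied, so $\hat\Sigma_{t+1}=a^2\hat\Sigma_t+W$. $\diamond$

## 5. State Estimation

This section shows that a Kalman filter with finitely many modes can learn a substantial amount about its initial state only at a vanishing fraction of the sampling times. The bound is uniform in the initial variance. Let $\bar a=\max_\sigma\|A(\sigma)\|$.

**Lemma 5.1.** *Let Assumption 1 hold. For every $\Sigma_0\succeq0$ and every mode sequence, there are numbers $\theta_k\in[0,1]$, depending only on $\Sigma_0,\sigma_0,\dots,\sigma_k$, with the following properties.*

1. *We have $\mathrm{Tr}(D_k)\le2\bar a^2\big(\theta_k\mathrm{Tr}(\Sigma_k)+d_k\big)$, where $d_k$ depends only on $k$ and the plant.*
2. *For every $\varepsilon>0$, there is an $M_\varepsilon$, independent of $\Sigma_0$ and the modes, such that $\sum_{k<T}\theta_k\le\varepsilon T+M_\varepsilon$ for all $T$.*

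*Proof.* Consider the Gaussian system with these modes, $u=0$, and $x_0\sim\mathcal N(0,\Sigma_0)$. Define
$$
\iota_k=I(x_0;\eta_k\mid\eta^{[k-1]}),\qquad \theta_k=1-e^{-2\iota_k}\le\min\{1,2\iota_k\}.
$$

*Step 1: the first statement.* Let $\Delta\xi=\mathbb E\{\xi\mid\eta^{[k]}\}-\mathbb E\{\xi\mid\eta^{[k-1]}\}$. Then $D_k$ is the variance of $A_k\Delta x_k$. Split $x_k=\xi+e$ with $\xi=\mathbb E\{x_k\mid x_0,\eta^{[k-1]}\}$. Since $\Delta$ is an orthogonal projection,
$$
\mathbb E\|\Delta e\|^2\le\mathbb E\|e\|^2\le\mathrm{Tr}\,\mathrm{Var}(x_k\mid x_0)\le d_k ,
$$
where $d_k$ is the largest trace of the variance that the process noise can accumulate in $k$ steps.

By data processing, each component of $\xi$ satisfies $I(\xi_i;\eta_k\mid\eta^{[k-1]})\le\iota_k$. Thus $\eta_k$ removes at most the fraction $\theta_k$ of its conditional variance, which is at most $(\Sigma_k)_{ii}$. This gives $\mathbb E\|\Delta\xi\|^2\le\theta_k\mathrm{Tr}(\Sigma_k)$, and the first statement follows.

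*Step 2: hidden subspaces.* Define
$$
\mathcal U(i,i)=\mathbb R^n,\qquad \mathcal U(i,k+1)=A_k\big(\mathcal U(i,k)\cap\ker C_k\big).
$$
Thus $\mathcal U(i,j)$ consists of the end points of the noise-free trajectories whose output vanishes on $[i,j)$. We call $\dim\mathcal U(i,j)$ the *defect* of the interval $[i,j)$. Enlarging an interval at either end cannot increase its defect.

We claim that, for each $L\ge1$, there is a constant $H_L$, independent of $\Sigma_0$ and the modes, with the following property. If $j\ge i+L$ and the intervals $[i,i+L)$ and $[i,j)$ have the same defect, then
$$
\sum_{k=i+L}^{j-1}\iota_k\le H_L .\tag{5.1}
$$

Let $h=i+L$, and let $\Pi$ be the orthogonal projection onto $\mathcal U(i,h)^\perp$. The matrix $\Pi A_{h-1}\cdots A_i$ vanishes on the kernel of the observability matrix of $[i,h)$, so it factors through that matrix. Hence $\Pi x_h$ is a linear function of $\eta_i,\dots,\eta_{h-1}$ plus a linear function of the noise on $[i,h)$. The coefficients depend only on $\sigma_i,\dots,\sigma_{h-1}$. As there are finitely many such words,
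$$
\mathrm{Var}(\Pi x_h\mid\eta^{[h-1]})\preceq\omega_LI
$$
with a constant $\omega_L$ that depends only on $L$ and the plant.

Equality of the defects implies $\mathcal U(i,k)\subseteq\ker C_k$ and $A_k\mathcal U(i,k)=\mathcal U(i,k+1)$ for $h\le k<j$. Therefore $(I-\Pi)x_h$ does not affect $\eta_h,\dots,\eta_{j-1}$. These outputs are functions of
$$
Y=(C_h\Pi x_h+v_h,\ A_h\Pi x_h+w_h)
$$
and of later, independent noise. By the chain rule and data processing, the sum in (5.1) is at most
$$
I(\Pi x_h;Y\mid\eta^{[h-1]})\le\frac{\omega_L}2\,\mathrm{Tr}\big(C_h^{\mathsf T}V^{-1}C_h+A_h^{\mathsf T}W^{-1}A_h\big).
$$
Here we have used $\log\det(I+X)\le\mathrm{Tr}(X)$ for $X\succeq0$. This proves (5.1).

*Step 3: induction on the defect.* We show for $d=n+1,n,\dots,0$ that, for each $\varepsilon>0$, there is a constant $M$ such that
$$
\sum_{k=i}^{j-1}\theta_k\le\varepsilon(j-i)+M
$$
on every interval of defect at least $d$, uniformly in $\Sigma_0$ and the modes. For $d=n+1$, there is no such interval.

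Suppose that the assertion holds for $d+1$, with constant $M'$ for the tolerance $\varepsilon/2$. Choose a positive integer $L\ge2M'/\varepsilon$. Divide an interval $[i,j)$ of defect at least $d$ into consecutive blocks of length $L$ and a shorter remainder. Each block has defect at least $d$, and each block of larger defect contributes at most $\varepsilon L$.

If no block has defect $d$, the sum is at most $\varepsilon(j-i)+L$. Otherwise, let $[i',i'+L)$ be the first such block. By monotonicity, $[i',j)$ also has defect $d$. This block contributes at most $L$, and by (5.1) everything after it contributes at most $2H_L$. Thus $M=L+2H_L$ works. The case $d=0$ is the second statement. $\diamond$

Related inductions on ranks appear in the study of pathwise observability [2].

## 6. Stabilizing Self-Reflective Model Predictive Control

Throughout this section, Assumptions 1–3 hold. The letter $M$ denotes constants that are independent of $N,W,V,g$, while $M_N$ may depend on these data. Both may depend on $\alpha,\beta$ and change from line to line. Neither depends on $(y,\Sigma_0)$. Notice that $P_k\succeq qI$ for $k<N$ and that $0\preceq\Phi_k\preceq MI$. We set $\rho=1-q/\bar p$.

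**Lemma 6.1.** *Let two plans, possibly of different lengths, both contain a stage $j$ and agree at the stages $k,\dots,j-1$. Then $\|P_k-P_k'\|\le M\rho^{j-k}$. If $k<j$, then also $\|\Phi_k-\Phi_k'\|\le M\rho^{j-k}$.*

*Proof.* Along an optimal nominal trajectory of the first plan, $x_i^{\mathsf T}P_ix_i$ decreases by at least $q\|x_i\|^2$ per step. Hence $q\|x_j\|^2\le\rho^{j-k}\bar p\|x_k\|^2$. Using the same inputs in the second plan until stage $j$ gives
$$
x_k^{\mathsf T}(P_k'-P_k)x_k\le\bar p\|x_j\|^2 .
$$
Exchanging the two plans proves the first bound. The second follows from $\Phi_k=Q_k+A_k^{\mathsf T}P_{k+1}A_k-P_k$. $\diamond$

**Lemma 6.2.** *Let $0<\beta\le\alpha$, $q_0=q\min\{1,\beta\}$, and $b=\|y\|^2+\mathrm{Tr}(\Sigma_0)$. Then*
$$
q_0b\le J_N(y,\Sigma_0)\le Mb+M_N .\tag{6.1}
$$
*Moreover, there are $N_0$ and $\lambda\in(0,1)$, independent of $W,V,g$, such that for $N\ge N_0$ one step of the control loop satisfies*
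$$
\mathbb E\{J_N(y^+,\Sigma_1)\}\le\lambda J_N(y,\Sigma_0)+\bar p\,(1-\beta)_+\mathrm{Tr}(D_0)+M_N .\tag{6.2}
$$
*Here, $y^+$ is the next estimate, and $\Sigma_1,D_0$ belong to the selected optimal plan.*

*Proof.* The lower bound in (6.1) follows from $P_0\succeq qI$. The Kalman filter is at least as accurate as the observer in Assumption 3. Thus, along $\sigma^*$,
$$
\sum_{k<N}\mathrm{Tr}(\Sigma_k)\le M\,\mathrm{Tr}(\Sigma_0)+M_N ,\tag{6.3}
$$
which gives the upper bound.

Let $N\ge2$ and let $\sigma$ be the selected optimal plan. Summing (2.1) and using $\beta\le\alpha$ yields
$$
q\sum_{k<N}\mathrm{Tr}(\Sigma_k)\le\mathrm{Tr}(P_0\Sigma_0)+\sum_{k<N}\mathrm{Tr}(\Phi_k\Sigma_k)+M_N\le\frac{J_N}{\beta}+M_N\le Mb+M_N .
$$
By averaging over the integers $j$ with $N/2\le j\le N-1$, we find one with
$$
\sum_{k=0}^{j}\rho^{j-k}\,\mathrm{Tr}(\Sigma_k)\le\frac MN\,b+M_N .\tag{6.4}
$$

As a candidate for the next sample, keep $\sigma_1,\dots,\sigma_{j-1}$ and continue with $\sigma_0^*,\sigma_1^*,\dots$ until the length is $N$. Index this plan by $1,\dots,N$. Its variances agree with the old ones up to index $j$. By (6.3), its predicted loss from stage $j$ on is at most $M\,\mathrm{Tr}(\Sigma_j)+M_N$. Lemma 6.1 bounds the changes of $P_1$ and $\Phi_1,\dots,\Phi_{j-1}$. Since $\mathbb E\|y^+\|^2\le Mb$ and $\rho^{j-1}\le M/N$, inequality (6.4) gives
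$$
\mathbb E\{J_N(y^+,\Sigma_1)\}\le\mathbb E\{(y^+)^{\mathsf T}P_1y^+\}+\beta\,\mathrm{Tr}(P_1\Sigma_1)+\alpha\sum_{k=1}^{N-1}\mathrm{Tr}(\Phi_k\Sigma_k)+\frac MN\,b+M_N .
$$
All matrices on the right belong to the old plan. By (2.2),
$$
\mathbb E\{(y^+)^{\mathsf T}P_1y^+\}\le y^{\mathsf T}P_0y-q\|y\|^2+\mathrm{Tr}(P_1D_0).
$$
Combining this with (2.1) for $k=0$, we obtain
$$
\begin{aligned}
\mathbb E\{J_N(y^+,\Sigma_1)\}\le{}&J_N(y,\Sigma_0)-\Big(q_0-\frac MN\Big)b\\
&-(\alpha-\beta)\,\mathrm{Tr}(\Phi_0\Sigma_0)+(1-\beta)\,\mathrm{Tr}(P_1D_0)+M_N .
\end{aligned}\tag{6.5}
$$
Choose $N_0\ge2$ with $M/N_0\le q_0/2$. Then (6.2) follows from $\beta\le\alpha$ and the upper bound in (6.1). $\diamond$

**Theorem 6.3.** *Let $\alpha,\beta\ge0$.*

1. *Suppose that $0<\beta\le\alpha$. For every plant satisfying Assumptions 1–3, there is an $N_0$, independent of $W,V,g$, with the following property. For each $N\ge N_0$, there are $c<\infty$ and $\mu\in(0,1)$ such that*
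$$
\mathbb E\|x_t\|^2\le c\,\mu^t\,\mathbb E\|x_0\|^2+c
$$
*for all $t$ and all $(y_0,\hat\Sigma_0)$.*
2. *For every other pair $(\alpha,\beta)$, there are a plant satisfying Assumptions 1–3 and an initial distribution for which $\mathbb E\|x_t\|^2$ grows exponentially for every $N\ge3$.*

*Proof.* The second statement follows from Theorem 4.1 and Proposition 4.3.

For the first, fix $N\ge N_0$ and set $Z_t=J_N(y_t,\hat\Sigma_t)$. Consider a window of length $T$ that starts at time $t$. Let $\theta_k$ be the numbers of Lemma 5.1, evaluated at $\hat\Sigma_t$ and the applied modes $\hat\sigma_t,\dots,\hat\sigma_{t+k}$. Then $\theta_k$ is a function of $\eta^{[t+k-1]}$. Both statements of that lemma hold on every sample path, because they are deterministic statements about the forward recursion.

Inequalities (6.1) and (6.2), together with the first statement of Lemma 5.1, give for $k<T$
$$
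\mathbb E\{Z_{t+k+1}\mid\eta^{[t+k-1]}\}\le\lambda_kZ_{t+k}+M_{N,T},\qquad \lambda_k=\lambda(1+M\theta_k).\tag{6.6}
$$
Here $M$ is independent of $T$, and neither constant depends on $t$. Choose $\varepsilon>0$ with $\lambda e^{M\varepsilon}<1$. By the second statement of Lemma 5.1, we can fix $T$ so large that, on every path,
$$
\prod_{k<T}\lambda_k\le\big(\lambda e^{M\varepsilon}\big)^Te^{MM_\varepsilon}\le\frac12 .
$$
Divide (6.6) by $\lambda_0\cdots\lambda_k$, which is a function of $\eta^{[t+k-1]}$ and is at least $\lambda^T$. Taking expectations and summing over $k$ yields
$$
2\,\mathbb E\{Z_{t+T}\}\le\mathbb E\Big\{\frac{Z_{t+T}}{\lambda_0\cdots\lambda_{T-1}}\Big\}\le\mathbb E\{Z_t\}+T\lambda^{-T}M_{N,T}.
$$
We iterate this inequality over consecutive windows and use (6.6), with $\lambda_k\le1+M$, at intermediate times. This gives $\mathbb E\{Z_t\}\le c'\,2^{-t/T}Z_0+c'$ for some constant $c'$. Since $\mathbb E\|x_t\|^2=\mathbb E\{\|y_t\|^2+\mathrm{Tr}(\hat\Sigma_t)\}$, the theorem follows from (6.1). $\diamond$

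The two boundaries of the stable region have different causes. For $\beta=0$, the lower bound in (6.1) fails, and the objective can stay bounded while the variance diverges. For $\beta>\alpha$, the term containing $\Phi_0$ in (6.5) changes sign.

**Corollary 6.4.** *Let Assumptions 1–3 hold, and suppose that $P_0$ is the same for all plans of a given length. Then self-reflective MPC with $\beta=0$ and any $\alpha>0$ satisfies the bound of Theorem 6.3 for all sufficiently large $N$.*

*Proof.* The last term in (2.3) is independent of the plan, so $\beta=0$ and $\beta=\alpha$ have the same minimizers. $\diamond$

Corollary 6.4 applies, for example, if only $C$ and $g$ depend on the mode. Within the present class and for long horizons, self-reflective MPC can therefore be unstable only if it is able to influence its own backward state.

**Remark 6.1.** Lemmas 6.1 and 6.2 remain valid for a compact mode set with continuous data. For $1\le\beta\le\alpha$, inequality (6.2) gives stability directly, so the first statement of Theorem 6.3 extends to such plants in this range. The proof for $\beta<1$ uses finiteness of $\mathcal S$ through Lemma 5.1. $\diamond$

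## 7. Conclusions

A self-reflective controller can justify inaction by a plan that it never executes. Theorem 4.1 shows that this can destabilize a plant for which certainty equivalence is optimal, and that no positive tuning weight and no horizon $N\ge3$ prevents it. For switched linear-quadratic-Gaussian plants satisfying Assumptions 1–3, the term $\beta\,\mathrm{Tr}(P_0\Sigma_0)$ guarantees mean-square stability for long horizons precisely when $0<\beta\le\alpha$. It needs no additional recursion, since both matrices are already available. A corresponding guarantee for general nonlinear plants, where the EKF is inexact, is not proved here.

## References

[1] K. J. Åström, *Introduction to Stochastic Control Theory*, Academic Press, 1970.

[2] M. Babaali and M. Egerstedt, Pathwise observability and controllability are decidable, *Proc. IEEE Conference on Decision and Control*, 2003.

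[3] Y. Bar-Shalom and E. Tse, Caution, probing, and the value of information in the control of uncertain systems, *Ann. Econ. Soc. Meas.*, 5 (1976).

[4] D. Cao, B. Du, A. Lowitt, S. Choi, S. Dean, and Y. Sattar, Dual control of linear systems from bilinear observations with belief space model predictive control, arXiv:2604.24663, 2026.

[5] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[6] A. A. Feldbaum, Dual control theory I–IV, *Autom. Remote Control*, 21–22 (1960–1961).

[7] X. Feng and B. Houska, Real-time algorithm for self-reflective model predictive control, arXiv:1611.02408, 2016.

[8] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, Model predictive control: for want of a local control Lyapunov function, all is not lost, *IEEE Trans. Automat. Control*, 50 (2005).

[9] B. Houska, D. Telen, F. Logist, and J. Van Impe, Self-reflective model predictive control, arXiv:1610.03228, 2016.

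[10] M. Hovd and R. R. Bitmead, Interaction between control and state estimation in nonlinear MPC, *Model. Identif. Control*, 26 (2005).

[11] F. E. Kydland and E. C. Prescott, Rules rather than discretion: the inconsistency of optimal plans, *J. Polit. Econ.*, 85 (1977).

[12] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes II*, 2nd ed., Springer, 2001.

[13] L. Meier, J. Peschon, and R. M. Dressler, Optimal control of measurement subsystems, *IEEE Trans. Automat. Control*, 12 (1967).

[14] T. O'Donoghue and M. Rabin, Doing it now or later, *Amer. Econ. Rev.*, 89 (1999).

[15] R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, *Rev. Econ. Stud.*, 23 (1955).

[16] W. Zhang, J. Hu, and A. Abate, Infinite-horizon switched LQR problems in discrete time: a suboptimal algorithm with performance analysis, *IEEE Trans. Automat. Control*, 57 (2012).

[17] L. Zhao, W. Zhang, J. Hu, A. Abate, and C. J. Tomlin, On the optimal solutions of the infinite-horizon linear sensor scheduling problem, *IEEE Trans. Automat. Control*, 59 (2014).
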